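\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,array}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathcal T}
\newcommand{\X}{\mathcal X}
\newcommand{\Hk}{\mathcal H}
\newcommand{\Sob}{\mathfrak S}
\newcommand{\m}{\mathfrak m}
\DeclareMathOperator{\MMD}{MMD}

\title{\bf Mat\'ern Embeddings and the Distributional Bellman Fixed Point:
A Short Proof by Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Mohammadi, Zheng and Zhu proved that a regular, Bellman-invariant
class of Mat\'ern mean embeddings contains a unique distributional Bellman
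fixed point, and that a power of the embedding residual bounds the Wasserstein
distance to it. We give a short, self-contained proof with the same exponent
and constants. Invariance of the class forces the rewards to be integrable, so
the discounted return exists and the Bellman iterates converge to its law. One
weakly convergent subsequence then places this law in the class. The proof uses
no fixed-point theorem, no weak continuity of the embedded operator, and no
selection of optimal couplings. It also removes a topological hypothesis, and it
identifies the fixed point with the true return law without extra conditions on
the rewards.
\end{abstract}

\noindent{\it Keywords:} Distributional Bellman Operator, Kernel Mean
Embeddings, Mat\'ern Kernels, Wasserstein Distance, Bellman Residual

\section{Introduction}\label{sec:intro}

When a policy is judged by several long-run outcomes, the quantity of interest
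is the joint law of its discounted return vector. This law solves the
distributional Bellman equation. A candidate solution can be checked by
computing the maximum mean discrepancy (MMD) between the two sides of the
equation. The check is meaningful only if a small residual implies that the
candidate is close to the true law.

The difficulty is that the Bellman operator need not contract the MMD. It does
so for shift-invariant homogeneous kernels \citep{wiltzer}, but bounded radial
kernels such as the Gaussian and Mat\'ern kernels admit no contraction factor
valid for all decision processes \citep{debes}. \citet[Theorem~3.2]{mzz}
nevertheless justify the Mat\'ern residual on an invariant set $K$ of embeddings
of smooth laws with bounded moments. They show that the embedded operator is
weakly sequentially continuous and obtain a fixed point in $K$ from the
Schauder--Tychonoff-type theorem of \citet{agp}. A separate lemma, with further
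assumptions on the rewards, shows that this point is the return law. Theirs is
the only earlier proof of the theorem that we know.

This paper reverses the order of that argument. We construct the return law
first and then show that its embedding belongs to $K$. The construction needs no
new assumption: if the continuation $Y$ and its update $R+\gamma Y$ both have
bounded first moments, then so does the reward $R$. Every Bellman orbit in $K$
therefore converges to the embedded return law, and weak compactness keeps the
limit in $K$. Existence and identification become a single step.

The tools are known. The Wasserstein contraction is due to \citet{rosler} and
\citet{bdm}, and to \citet{zhang} for vector rewards. Proving such contractions
with test functions is standard in the theory of ideal metrics \citep{rachev}.
Convergence of the iterates to the return law appears in
\citet[Proposition~4.34]{bdr} and \citet{gns} for finite state spaces. Bounding
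an iteration in a strong norm while contracting it in a weaker metric is a
familiar device for quasilinear evolution equations \citep{kato}. The two
comparisons between MMD and Wasserstein distance are due to
\citet[Proposition~2 and Theorem~15]{vg}. We prove both, following their route
through the $L^2$ distance between densities for the harder one. For the easier
one we use the second spectral moment of the kernel, as in
\citet[Proposition~2.3]{pegoraro}.

The paper contributes (\textbf{i}) a proof of the full theorem from one
elementary lemma and four short steps, and (\textbf{ii}) the removal of two
hypotheses, namely the reward conditions and the requirement that point
evaluations generate the weak topology of $K$.

Section~\ref{sec:method} sets up the Bellman operator and the kernel.
Section~\ref{sec:theory} states the theorem, and Section~\ref{sec:discussion}
compares the two proofs. The complete proof is in the Supplementary Material,
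which follows the references.

\section{Methodology}\label{sec:method}

Section~\ref{sec:bellman} defines the return law and the Bellman operator.
Section~\ref{sec:kernel} introduces the two distances and records the one
property of the Mat\'ern kernel that is used.

\subsection{Distributional Policy Evaluation}\label{sec:bellman}

Fix a target policy and a discount factor $\gamma\in(0,1)$. Let $\X$ be the
state-action space. The policy and the environment determine a probability
kernel $\mathcal M(\cdot\mid x)$, the joint law of the reward $R\in\R^d$ and the
next input $X'\in\X$ given the current input $x$. The variables $R$ and $X'$ may
be dependent.

\paragraph{Notation.}
The policy is suppressed throughout, and $|\cdot|$ is the Euclidean norm. The
letters $F,G$ denote laws on $\R^d$. A \emph{law map} $P=(P_x)_{x\in\X}$ is a
probability kernel from $\X$ to $\R^d$. We write
$\widehat F(u)=\int e^{-iu\cdot z}F(dz)$, use the same convention for densities,
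and set $\|f\|_{H^s}^2=\int(1+|u|^2)^s|\widehat f(u)|^2\,du$.

\medskip
The distributional Bellman operator $\T$ sends a law map $P$ to the law map
\begin{equation}\label{eq:T}
(\T P)_x=\mathcal L(R+\gamma Y),\qquad
(R,X')\sim\mathcal M(\cdot\mid x),\quad Y\mid(R,X')\sim P_{X'} .
\end{equation}
Starting from $X_0=x$, draw $(R_t,X_{t+1})$ from $\mathcal M(\cdot\mid X_t)$
given the past. The return law is
\begin{equation}\label{eq:V}
V_x=\mathcal L\Big(\sum_{t\ge0}\gamma^tR_t\Big).
\end{equation}
The law of the trajectory is measurable in $x$, so $V$ is a law map whenever the
series converges almost surely from every $x$. This convergence is part of what
we prove.

\subsection{Kernel Representation of Return Laws}\label{sec:kernel}

Let $k$ be the Mat\'ern kernel on $\R^d$ with smoothness $\nu>1$, length scale
$\ell>0$ and variance $\sigma^2>0$. Its spectral form
\citep[Section~4.2.1]{rw} is
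\begin{equation}\label{eq:spectral}
k(z,z')=\int e^{iu\cdot(z-z')}w(u)\,du,\qquad
w(u)\propto\Big(\frac{2\nu}{\ell^2}+|u|^2\Big)^{-(\nu+d/2)},\qquad
\int w=\sigma^2 .
\end{equation}
Thus $w/\sigma^2$ is the multivariate Student density with $2\nu$ degrees of
freedom and scale matrix $\ell^{-2}I$. Its covariance matrix is
$\frac{\nu}{\nu-1}\ell^{-2}I$, so
\begin{equation}\label{eq:Lk}
\int(u\cdot z)^2w(u)\,du=L_k^2|z|^2,\qquad
L_k:=\frac{\sigma}{\ell}\sqrt{\frac{\nu}{\nu-1}} .
\end{equation}

Let $\Hk$ be the reproducing kernel Hilbert space of $k$, and let
$\mu_F=\int k(z,\cdot)\,F(dz)\in\Hk$ be the mean embedding of
$F$.\footnote{Restricting returns to a subset of $\R^d$ changes nothing, since
the space of the restricted kernel is isometric to a closed subspace of $\Hk$.}
Both distances are suprema over test functions:
\[
\MMD(F,G)=\|\mu_F-\mu_G\|_{\Hk}=\sup_{\|\varphi\|_{\Hk}\le1}\int\varphi\,d(F-G),
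\qquad
W_1(F,G)=\sup_{\mathrm{Lip}(\varphi)\le1}\int\varphi\,d(F-G).
\]
The second formula is the Kantorovich--Rubinstein form of the Wasserstein
distance between laws with finite first moments
\citep[Theorem~11.8.2]{dudley}. In it we may assume $\varphi(0)=0$, and hence
$|\varphi(z)|\le|z|$. By \eqref{eq:spectral} and Fubini's theorem,
\begin{equation}\label{eq:mmd}
\MMD(F,G)^2=\iint k\,d(F-G)\,d(F-G)=\int|\widehat F-\widehat G|^2\,w .
\end{equation}
Since $w>0$ and characteristic functions are continuous, $\mu_F$ determines $F$.

For law maps, let $\mu_P$ denote the function $x\mapsto\mu_{P_x}$, and put
\[
D_k(P,Q)=\sup_{x\in\X}\MMD(P_x,Q_x),\qquad
d_1(P,Q)=\sup_{x\in\X}W_1(P_x,Q_x).
\]

\section{Population Fixed-Point Identification}\label{sec:theory}

Fix $b>0$, $\m>0$, $r>1$ and $s\ge\nu+d/2$. The Sobolev-moment class $\Sob$
consists of the laws on $\R^d$ with a density $f$ such that
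\[
\|f\|_{H^s}\le b,\qquad \int|z|^rf(z)\,dz\le\m^r .
\]
A law map $P$ is \emph{regular} if $P_x\in\Sob$ for every $x$.

\begin{assumption}[Invariant embedding class]\label{ass:K}
The set $K$ of maps $\X\to\Hk$ is a nonempty, bounded, convex, norm-closed
subset of a reflexive Banach space $\mathcal E$, and:
\begin{enumerate}[(i)]
\item each element of $K$ equals $\mu_P$ for a regular law map $P$;
\item if $\mu_P\in K$, then $\mathfrak T\mu_P:=\mu_{\T P}$ belongs to $K$;
\item if $\mu_n,\mu\in K$ and $\mu_n\to\mu$ weakly in $\mathcal E$, then
$\mu_n(x)\to\mu(x)$ weakly in $\Hk$ for each $x$.
\end{enumerate}
\end{assumption}

This is Assumption~3.1 of \citet{mzz} without the requirement that point
evaluations generate the relative weak topology of $K$. We say that $P$ is
\emph{represented in $K$} if $\mu_P\in K$. Because embeddings determine laws,
both $P$ and $\T P$ are then regular.

\begin{theorem}[Bellman fixed point and residual bound]\label{thm:main}
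Suppose that Assumption~\ref{ass:K} holds. Put $\rho=(r-1)/(d+2r)$, and let
$C_*$ be any constant such that
\begin{equation}\label{eq:upper}
W_1(F,G)\le C_*\MMD(F,G)^\rho\qquad\text{for all }F,G\in\Sob .
\end{equation}
Such a constant exists, and the following statements hold.
\begin{enumerate}[(a)]
\item \textit{H\"older bound.} If $P$ and $Q$ are represented in $K$, then
\[
D_k(\T P,\T Q)\le\gamma L_kC_*\,D_k(P,Q)^\rho .
\]
\item \textit{Existence and identification.} The series in \eqref{eq:V}
converges almost surely from every $x$. The return law $V$ is regular and
satisfies $\T V=V$. Its embedding $\mu_V$ lies in $K$ and is fixed by
$\mathfrak T$.
\item \textit{Uniqueness.} For regular $P$ and $Q$, we have $d_1(P,Q)\le2\m$ and
$d_1(\T P,\T Q)\le\gamma\,d_1(P,Q)$. The only regular fixed point of $\T$ is
$V$.
\item \textit{Residual bound.} If $Q$ is represented in $K$, then
\[
d_1(Q,V)\le\frac{C_*}{1-\gamma}\,D_k(Q,\T Q)^\rho .
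\]
\end{enumerate}
\end{theorem}

The theorem contains every assertion of Theorem~3.2 of \citet{mzz}. Their
constant $C_*$ satisfies \eqref{eq:upper}, so (a) and (d) are exactly their
bounds. Their final assertion is that, under additional reward conditions, $V$
is regular and equals the fixed point. Parts (b) and (c) give this without those
conditions.

\section{Discussion and Conclusion}\label{sec:discussion}

Table~\ref{tab:compare} compares the two proofs. The main saving is in the
existence step. A topological fixed-point theorem needs continuity of
$\mathfrak T$, and the original proof obtains it by studying how affine changes
of variable act on $\Hk$. Here the limit of the orbit is already known to be
fixed, so compactness serves only to locate it. The three estimates in (a), (c)
and (d) then share one contraction inequality. The passage from that inequality
to (c) and (d) is the usual one and is the same in both proofs.

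\begin{table}[ht]
\centering\small
\caption{What each part of the theorem rests on.}\label{tab:compare}
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{0.18\textwidth}
>{\raggedright\arraybackslash}p{0.46\textwidth}
>{\raggedright\arraybackslash}p{0.29\textwidth}@{}}
\toprule
& \citet{mzz} & This paper\\
\midrule
Existence
& Sobolev description of $\Hk$, bounded composition operators, weak sequential
continuity, weak compactness, Arino--Gautier--Penot theorem
& One orbit and a weakly convergent subsequence\\
\addlinespace
Identification
& Separate lemma using reward densities and $H^s$-valued integrals
& Same step as existence\\
\addlinespace
Contraction and H\"older bound
& Measurable selection of optimal couplings, two coupling estimates
& One inequality for Lipschitz test functions\\
\addlinespace
Constant $L_k$
& Schoenberg and Bernstein--Widder theorems, a monotonicity lemma, Bessel
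asymptotics
& $2(1-\cos t)\le t^2$ and the Student covariance\\
\addlinespace
Inequality \eqref{eq:upper}
& Quoted from \citet{vg}
& Proved in two displays\\
\bottomrule
\end{tabular}
\end{table}

Some compactness is necessary: Remark~\ref{rem:reflexive} shows that (b) can
fail if $\mathcal E$ is not reflexive. Like the original theorem, the result
concerns population laws. Invariance of $K$ must still be checked for a given
model, and no claim is made about estimation from data.

\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}\textbf{\LARGE Supplementary Material}\end{center}

\section{Comparison of the Two Distances}

\begin{lemma}[MMD and $W_1$]\label{lem:compare}
For laws $F,G$ with finite first moments,
\begin{equation}\label{eq:lower}
\MMD(F,G)\le L_kW_1(F,G).
\end{equation}
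Moreover, \eqref{eq:upper} holds with $C_*=\sqrt{2Ab}+2\m^r$, where
$A^2=\sup_u\{(1+|u|^2)^sw(u)\}^{-1}$. This supremum is finite because
$s\ge\nu+d/2$.
\end{lemma}

\begin{proof}
By \eqref{eq:spectral}, \eqref{eq:Lk} and $2(1-\cos t)\le t^2$,
\[
\|k(z,\cdot)-k(z',\cdot)\|_{\Hk}^2
=\int2\{1-\cos(u\cdot(z-z'))\}\,w(u)\,du\le L_k^2|z-z'|^2 .
\]
(Letting $z'\to z$ along a line shows, by dominated convergence, that $L_k$ is
the best constant here.) By the reproducing property, every $\varphi$ in the
unit ball of $\Hk$ is $L_k$-Lipschitz. This proves \eqref{eq:lower}.

Now let $F\ne G$ in $\Sob$ have densities $f$ and $g$. Put $h=f-g$ and
$\varepsilon=\MMD(F,G)>0$. Plancherel's theorem, the Cauchy--Schwarz inequality
and \eqref{eq:mmd} give
\[
(2\pi)^d\|h\|_{L^2}^2=\int|\widehat h|^2
\le\Big(\int|\widehat h|^2w\Big)^{1/2}\Big(\int|\widehat h|^2/w\Big)^{1/2}
\le\varepsilon A\|h\|_{H^s}\le2Ab\,\varepsilon .
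\]
For $t>0$, the ball $\{|z|\le t\}$ has volume at most $(2t)^d$. Use
Cauchy--Schwarz inside the ball and $|z|\le t^{1-r}|z|^r$ outside it:
\[
W_1(F,G)\le\int|z|\,|h(z)|\,dz
\le t(2t)^{d/2}\|h\|_{L^2}+2\m^rt^{1-r}
\le\sqrt{2Ab\,\varepsilon}\;t^{1+d/2}+2\m^rt^{1-r}.
\]
At $t=\varepsilon^{-1/(d+2r)}$ the right side equals
$(\sqrt{2Ab}+2\m^r)\,\varepsilon^\rho$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

\noindent\textit{Plan.} Steps 1 and 2 construct the return law and prove the
contraction. Step 3 gives (b), and Step 4 gives (a), (c) and (d). We use two
textbook facts: a bounded sequence in a reflexive Banach space has a weakly
convergent subsequence, and a norm-closed convex set is weakly closed
\citep[Theorems~3.18 and~3.7]{brezis}.

\begin{proof}
Let $\mathcal B$ be the set of law maps whose first moments are bounded
uniformly in $x$. The distance $W_1(F,G)$ is at most the sum of the first
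moments of $F$ and $G$. Hence $d_1$ is finite on $\mathcal B$. Regular maps have
first moments at most $\m$, so they lie in $\mathcal B$, within distance $2\m$
of one another. Fix one law map $P^0$ represented in $K$.

\medskip\noindent\textit{Step 1: the return law.}
Both $P^0$ and $\T P^0$ are regular. With $R$ and $Y$ as in \eqref{eq:T} for
$P=P^0$, we therefore have, at every $x$,
\[
\E|R|\le\E|R+\gamma Y|+\gamma\,\E|Y|\le2\m .
\]
So $\T$ maps $\mathcal B$ into itself, and
$\E\sum_t\gamma^t|R_t|\le2\m/(1-\gamma)$ from every initial input. Thus the
series in \eqref{eq:V} converges almost surely and $V\in\mathcal B$. By the
Markov property, $\sum_t\gamma^tR_{t+1}$ has law $V_{X_1}$ given $(R_0,X_1)$.
Hence $\T V=V$.

\medskip\noindent\textit{Step 2: contraction.}
Let $P,Q\in\mathcal B$, and let $\varphi$ be $1$-Lipschitz. For each value of
$R$, the function $z\mapsto\varphi(R+\gamma z)$ is $\gamma$-Lipschitz, so
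\[
\int\varphi\,d\{(\T P)_x-(\T Q)_x\}
=\E\int\varphi(R+\gamma z)\,(P_{X'}-Q_{X'})(dz)\le\gamma\,d_1(P,Q).
\]
Taking suprema over $\varphi$ and $x$ yields
\begin{equation}\label{eq:contraction}
d_1(\T P,\T Q)\le\gamma\,d_1(P,Q).
\end{equation}

\medskip\noindent\textit{Step 3: existence and identification.}
The embeddings $\mu_n=\mu_{\T^nP^0}$ lie in $K$ by (ii). By \eqref{eq:lower},
\eqref{eq:contraction} and $\T V=V$, for every $x$,
\[
\|\mu_n(x)-\mu_V(x)\|_{\Hk}\le L_k\gamma^nd_1(P^0,V)\longrightarrow0 .
\]
By the two facts above, a subsequence of $(\mu_n)$ converges weakly in
$\mathcal E$ to some $\mu\in K$. By (iii), along this subsequence
$\mu_n(x)\to\mu(x)$ weakly in $\Hk$ for every $x$. The two limits must agree, so
$\mu_V=\mu\in K$. In particular $V$ is regular, and
$\mathfrak T\mu_V=\mu_{\T V}=\mu_V$. This proves (b).

\medskip\noindent\textit{Step 4: the three estimates.}
For $P$ and $Q$ represented in $K$, apply \eqref{eq:lower},
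\eqref{eq:contraction} and \eqref{eq:upper} in turn:
\[
D_k(\T P,\T Q)\le L_k\,d_1(\T P,\T Q)\le\gamma L_k\,d_1(P,Q)
\le\gamma L_kC_*\,D_k(P,Q)^\rho .
\]
This is (a). For any $Q\in\mathcal B$, the triangle inequality,
\eqref{eq:contraction} and $\T V=V$ give
$d_1(Q,V)\le d_1(Q,\T Q)+\gamma\,d_1(Q,V)$. All terms are finite, so
\[
d_1(Q,V)\le\frac{d_1(Q,\T Q)}{1-\gamma}.
\]
If $\T Q=Q$, it follows that $Q=V$, which completes (c). If $Q$ is represented
in $K$, then $Q$ and $\T Q$ are regular, and \eqref{eq:upper} bounds the
numerator by $C_*D_k(Q,\T Q)^\rho$. This is (d).
\end{proof}

\section{Remarks on the Hypotheses}

Neither remark is used in the proof.

\begin{remark}[The original reward conditions]
The conditions of \citet{mzz} ask that $(\E|R|^r)^{1/r}\le(1-\gamma)\m$ at every
$x$. They also ask that, given $X'$, the reward be independent of the
continuation and have a jointly measurable density $f_{x,X'}$ with
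$\|f_{x,X'}\|_{H^s}\le b$. These conditions make $V$ regular even when no set
$K$ is given. Minkowski's inequality applied to \eqref{eq:V} gives convergence
and the moment bound. Conditioning on $X'$ and using Jensen's inequality gives
$|\widehat V_x(u)|^2\le\E|\widehat f_{x,X'}(u)|^2$. Integrating against
$(1+|u|^2)^s$ shows that $V_x$ has a density of $H^s$ norm at most $b$.
\end{remark}

\begin{remark}[Reflexivity cannot be omitted]\label{rem:reflexive}
Take a single input, $d=1$ and $R\sim N(0,1-\gamma^2)$. The laws
$G_n=N(0,1+\gamma^{2n})$, $n\ge0$, satisfy $\T G_n=G_{n+1}$. They and their
mixtures lie in $\Sob$ when $b$ and $\m$ are large enough. The linear map
$a\mapsto\sum_na_n\mu_{G_n}$ from the space of summable sequences into $\Hk$ is
bounded. It is also injective. Indeed, \eqref{eq:mmd} holds for finite signed
measures, so a zero image forces $\sum_na_ne^{-(1+\gamma^{2n})u^2/2}=0$ for all
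$u$, and then $a=0$ by uniqueness of Laplace transforms.

Let $\mathcal E$ be the image of this map with norm $\sum_n|a_n|$, and let $K$
correspond to the probability vectors. Every part of Assumption~\ref{ass:K} holds
except reflexivity. Yet $\mathfrak T$ is the shift
$(a_0,a_1,\dots)\mapsto(0,a_0,a_1,\dots)$, which has no fixed point in $K$.
\end{remark}

\end{document}
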